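# Stranded Centroids: When Local Search Optimally Clusters I.I.D. Gaussian and Heavy-Tailed Model Updates

Claude

*Autonomous unpublished manuscript*

**Abstract—** Adaptive compressors for federated learning, such as MUCSC, fit $Z$ centroids to the $d$ entries of a model update by local search. We determine when this succeeds, for i.i.d. entries with a smooth symmetric density and regular tails, as $d\to\infty$ with $Z=d^{a+o(1)}$ and $0<a<1$. The results cover Lloyd's $k$-means iteration and unbiased soft clustering with steps that do not overshoot.

For Gaussian entries and uniformly spread initial centroids, the ratio of the final error to the optimal error tends to $1$ for $a\le1/3$, to $1/(6-15a)$ for $1/3<a<2/5$, and to infinity for $a\ge2/5$. The threshold for all stationary configurations to be asymptotically optimal is $a=1/3$. It becomes $5/14$ if idle centroids are excluded, and $2/5$ if the search starts from the sample quantiles. For power tails of index $\alpha>2$ and $a<\min\{2/5,\,1/2-1/\alpha\}$, the uniform start loses a polynomial factor exactly when $a>(\alpha-2)/(3\alpha)$, while the quantile start remains optimal. The losses arise because sampling noise strands centroids in the tails.

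## I. Introduction

In federated learning (FL), clients and a server repeatedly exchange high-dimensional model updates. The MUCSC compressor of Cui, Su, Zhou and Pan [1] shortens these messages by rounding each entry, without bias, to one of $Z$ centroids. Compression enters their convergence bound through the rounding variance $J$, so they choose the centroids to minimize $J$. They do this with an EM-style local search, which they describe as reliably finding the optimum.

Whether it does is not settled in [1]. Classical theory is encouraging: for a log-concave *distribution*, such searches have only one stationary point [7]–[9]. A compressor, however, works on a finite *sample*, and the tails of that sample are sparse.

In this work, we show that the tails decide the outcome, and we compute the resulting loss. Our contributions, all for i.i.d. entries satisfying Assumption 1 and the steps of Sec. IV, are as follows.

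- We bound how many centroids can ever cross a given point of the tail, uniformly over initializations and running times.
- For light tails, we obtain the exact limiting loss from a uniform start. In the Gaussian case it is $1/(6-15a)$ when $Z=d^{a+o(1)}$ and $1/3<a<2/5$.
- We find the threshold exponents $1/3$, $5/14$ and $2/5$ for light tails, and the exponent of the loss for power tails in the range (4).
- We prove the same results for Lloyd's algorithm [2].

Sec. II reviews earlier work. Sec. III defines the objectives and Sec. IV the algorithms. Sec. V states the theorems, and Sec. VI concludes. The proofs are in the appendices.

## II. Related Work

### A. Adaptive Quantization

Optimal unbiased centroids can be computed by dynamic programming [3], [4]. The algorithm of [5] for Monge graphs does so in $O(d\log d)$ operations. Iterative methods are used in [1], [6], and they are our subject. The high-resolution formula for the optimal error is classical for nearest-centroid rounding [14] and is given in [15] for unbiased rounding.

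### B. Local Search for Centroids

Trushkin [7] and Kieffer [8] proved uniqueness and convergence for Lloyd's method on log-concave distributions. Jourdain and Pagès [9] gave the counterpart for unbiased rounding on a compact interval. Sabin and Gray [10] proved empirical consistency for a fixed number of centroids. None of these results covers a sample with a growing number of centroids.

Bad fixed points of $k$-means are known for separated mixtures [11] and in high dimension [12]. In simulations with heavy tails, Lloyd's algorithm has been seen to miss outliers [13]. The failures found here occur already for one Gaussian on the line.

### C. Pinning

We borrow three ideas from the study of elastic interfaces. They are the collective pinning heuristic of Larkin and Ovchinnikov [16], the no-passing rule [17], and the use of stationary supersolutions as barriers [18]. We prove the versions that we need.

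## III. Preliminary

Let $U_1,\dots,U_d$ be the entries of an update. A *configuration* is a list $r_1\le\dots\le r_Z$ in $[U_{\min},U_{\max}]$. It determines *knots*, which cut this range into *cells* $I=(y,y']$. The first cell also contains $U_{\min}$. Put
$$S_1(I)=\sum_{U_i\in I}(U_i-y),\qquad S_2(I)=\sum_{U_i\in I}(y'-U_i).$$

**Soft clustering.** Here $r_1=U_{\min}$, $r_Z=U_{\max}$, and the knots are the centroids. Unbiased rounding has variance $J=\sum_Ie(I)$, where $e(I)=\sum_{U_i\in I}(U_i-y)(y'-U_i)$.

**Hard clustering.** Here $J=\sum_i\min_z(U_i-r_z)^2$. The interior knots are the midpoints of adjacent centroids, and an entry on a knot may go to either cell. Let $e(I)=\min_c\sum_{U_i\in I}(U_i-c)^2$. Then $J\ge\sum_Ie(I)$, with equality if each nonempty cell has its mean as its centroid.

In both cases, inserting a knot never increases $\sum_Ie(I)$. We write $J^*$ for the minimum of $J$ with $Z$ centroids.

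| Notation | Meaning |
|---|---|
| $f$ | density of the entries |
| $h(I)=\int_If^{1/3}$ | size of an interval, with $H=h(\mathbb R)$ |
| $c_*$ | $1/6$ (soft) or $1/12$ (hard) |
| $N(x)=d\,\mathbb P(U_1>x)$ | expected number of entries beyond $x$ |
| $x_m$, for $0<m<1$ | the point with $N(x_m)=d^m$ |
| $Z_m$ | number of centroids in $[-x_m,x_m]$, with $Z_0=Z$ |

## IV. Centroid Update Algorithms

**Soft step.** With its neighbors fixed, $J$ is a convex piecewise linear function of an interior centroid $r_z\in[r_{z-1},r_{z+1}]$. Its right derivative is
$$S_1(r_{z-1},r_z]-S_2(r_z,r_{z+1}].\tag{1}$$
A step moves any set of interior centroids, each toward the nearest minimizer of its own function but not past it, and then sorts them. This includes coordinate descent. It also includes the gradient step of [1], truncated at that minimizer. Gradient steps that overshoot are not covered.

**Hard step.** Each centroid moves to the mean of its cell, or stays if the cell is empty.

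A *run* is a sequence of steps. A configuration is *stationary* if every interior centroid minimizes its own function (soft), or every nonempty cell has its mean as its centroid (hard).

An *outcome* is a stationary configuration that a run reaches or converges to. Lloyd's iteration and cyclic coordinate descent always reach one, since every move lowers $J$ and only finitely many positions can occur. A centroid is *idle* if deleting it does not increase $J$.

We consider two initializations, with the extreme centroids fixed in the soft case.

- The *uniform start* takes equally spaced, or independent uniform, points of $[U_{\min},U_{\max}]$.
- The *quantile start* takes equally spaced order statistics, or a uniformly random subset of the entries.

## V. Compression Error Analysis

### A. Assumptions

**Assumption 1.** The entries are i.i.d. with density $f=e^{-V}$, where $V$ is even and $C^2$. For some $\beta\ge0$, put $\sigma(x)=(1+|x|)^{1-\beta}$. As $x\to\infty$, $\sigma V'$ has a finite positive limit and $\sigma^2V''$ is bounded. There are two cases.

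- *Light tails:* $\beta>0$. We set $\gamma=0$.
- *Power tails:* $\beta=0$, and the limit is $\alpha+1$ with $\alpha>2$. We set $\gamma=1/\alpha$.

Examples are the Gaussian ($\beta=2$), the logistic law ($\beta=1$), and Student's law with $\alpha$ degrees of freedom. Define
$$\kappa(m)=\frac{(1-2\gamma)(1-m)}3+\frac{2m}5 .$$
For light tails, $\kappa(m)=1/3+m/15$.

Every theorem holds for both soft and hard clustering. Limits are in probability as $d\to\infty$, uniformly over the configurations concerned. "W.h.p." means with probability tending to one.

### B. Two General Bounds

**Theorem 1 (Migration).** Let Assumption 1 hold, and fix $m\in(0,1]$ and $\varepsilon>0$. Let $x=x(d)\ge0$ be deterministic with $N(x)=d^{m+o(1)}$, and put $x'=x+\sigma(x)/\log d$. W.h.p., for every $Z$, every start $r^0$, and every iterate or limit $r$ of a run from $r^0$,
$$\#\{r_z>x'\}\le\#\{r^0_z>x\}+d^{2m/5+\varepsilon},$$
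$$\#\{r_z<x\}\le\#\{r^0_z<x'\}+d^{\kappa(m)+\varepsilon}.$$
The mirror statements hold in the left tail.

**Theorem 2 (Equilibration).** Let Assumption 1 hold, and fix $m\in(0,1)$ and $\varepsilon>0$. W.h.p., every stationary configuration with $Z_m\ge d^\varepsilon$ satisfies
$$J\le(1+o(1))\frac{c_*H^3d}{Z_m^2}+d^{1-2\kappa(m)+\varepsilon}+d^{2\gamma+\varepsilon}.\tag{2}$$
For light tails this also holds with $m=0$.

The proofs are in Appendices B and C.

**Remark:** Informally, a cell with $\ell$ entries feels relative noise $\ell^{-1/2}$. Over $\ell^{1/3}$ cells this noise shifts the knots by a whole cell, so they can settle where the noise favors them. Cell sizes can then drift by a fraction $\ell^{-2/3}$ per cell. A stretch with $D$ entries therefore resists the rest of the line once it holds about $D^{2/5}$ cells. Near $x_m$, such cells have size about $d^{-\kappa(m)}$.

### C. Analysis of Light Tails

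**Theorem 3.** Let Assumption 1 hold with $\beta>0$, and let $Z=d^{a+o(1)}$ with $0<a<1$. For the outcomes of the uniform start,
$$\frac J{J^*}\longrightarrow\begin{cases}1,&a\le1/3,\\(6-15a)^{-2/\beta},&1/3<a<2/5,\\\infty,&a\ge2/5.\end{cases}\tag{3}$$
For the outcomes of the quantile start, $J/J^*\to1$ if $a<2/5$, and $J/J^*\to\infty$ if $a>2/5$. The lower bounds also hold for every iterate.

### D. Analysis of Power Tails

For power tails we assume
$$0<a<\min\{2/5,\ 1/2-1/\alpha\}.\tag{4}$$

**Theorem 4.** Let Assumption 1 hold with $\beta=0$, and let $Z=d^{a+o(1)}$ satisfy (4). For the outcomes of the uniform start,
$$\frac{\log(J/J^*)}{\log d}\longrightarrow\frac{30}{\alpha+25}\Big(a-\frac{\alpha-2}{3\alpha}\Big)_+ .$$
For the outcomes of the quantile start, $J/J^*\to1$.

### E. Worst Stationary Configurations

**Theorem 5.** Let Assumption 1 hold, and let $Z=d^{a+o(1)}$ with $0<a<1$.

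1. For light tails, the largest ratio $J/J^*$ among stationary configurations is $d^{2(a-1/3)_++o(1)}$. It tends to $1$ if $a<1/3$.
2. For light tails, and for power tails under (4), the largest ratio among stationary configurations without idle centroids is $d^{2(a-\kappa(a))_++o(1)}$. It tends to $1$ if $a<\kappa(a)$.

The condition $a<\kappa(a)$ reads $a<5/14$ for light tails, and $a<5(\alpha-2)/(14\alpha-10)$ for power tails. Theorems 3–5 are proved in Appendix D.

### F. Practical Implementation

More iterations cannot remove the loss in (3). By Theorem 5, the absence of idle centroids does not certify a good solution either. The quantile start is a simple remedy: it is asymptotically optimal for $a<2/5$ with light tails, and throughout (4) with power tails. The difference appears early when the tails are heavy. For $\alpha=4$, the uniform start begins to lose a polynomial factor at $Z=d^{1/6}$. These are asymptotic statements, and we make no numerical claim for a particular $d$.

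## VI. Conclusion

For i.i.d. light-tailed updates, local search minimizes the compression error asymptotically from any start when the number of centroids is $d^{a+o(1)}$ with $0<a<1/3$. Beyond that exponent the start matters, and the loss from a uniform start is given by (3). Dependent entries, overshooting steps, and power tails outside (4) remain open.

## Appendix A: Key Lemmas

Constants $c,C>0$ may depend on $f$ and on fixed parameters, and may change between uses. The entries are almost surely distinct.

### A. Tail Estimates

Let $s(x)=\int_0^xdu/\sigma(u)$. For $j\ge0$, define the *strip* $T_j=\{j\le|s|<j+1\}$. Put $N_j=d\,\mathbb P(U_1\in T_j)$ and $H_j=h(T_j)$, and let $\sigma_j$ be a value of $\sigma$ on $T_j$. Assumption 1 has the following consequences.

- On an interval of bounded $s$-length, $f$ and $\sigma$ vary by bounded factors. After rescaling the interval to $[0,1]$, the conditional density is uniformly bounded below and bounded in $C^2$.
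- We have $N_j\sigma_j^2\asymp dH_j^3$. The sequences $N_j$, $\sigma_jN_j$ and $H_j$ decay geometrically, and $H_jN_j^{-2/5}$ grows geometrically, up to constant factors.
- We have $N(x)\asymp d\sigma(x)f(x)$ for $x\ge0$, and $\sigma(x_m)=d^{\gamma(1-m)+o(1)}$.
- W.h.p. the sample occupies $O(\log d)$ strips. For light tails, $x_m/U_{\max}\to(1-m)^{1/\beta}$, and $|x|$, $\sigma$, $1/\sigma$ are at most polylogarithmic on the sample range. For power tails, $U_{\max}=d^{\gamma+o(1)}$.

By Bernstein's inequality on a grid, w.h.p. every interval with expected count $n$ has count $n+O(\sqrt{n\log d}+\log d)$. Integration by parts extends this to weights of bounded variation. Summing over strips gives, for fixed $\delta>0$ and all $0\le u\le x_\delta$,
$$\sum_{U_i>u}(U_i-u)\le C\sigma(u)N(u),\qquad\sum_{U_i>u}\sigma(U_i)^2\le C\sigma(u)^2N(u).\tag{5}$$

### B. The Error of a Cell

**Lemma 1.** The following hold w.h.p.

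1. If $f$ varies by a factor $1+o(1)$ on $I$, then $e(I)=(1+o(1))c_*d\,h(I)^3+O(|I|^2\log^2d)$.
2. Fix a bounded interval $B$, and let $d^\varepsilon\le n\le d^{1-\varepsilon}$. A configuration with at most $n$ centroids in $B$ has $J\ge(1-o(1))c_*d\,h(B)^3/n^2$.
3. If $Z=d^{a+o(1)}$ with $0<a<1-2\gamma$, then $J^*=(1+o(1))c_*H^3d/Z^2$.

*Proof.* If $I$ has expected count at least $\log^2d$, its count is asymptotic to its expectation and its rescaled moments approach those of the uniform law. Otherwise both $e(I)$ and $d\,h(I)^3$ are $O(|I|^2\log^2d)$. This proves part 1.

For part 2, insert $\eta n$ equally spaced knots in $B$, including its ends. Apply part 1 and the convexity of $h^3$, and let $\eta\to0$.

Taking $B$ large gives the lower bound in part 3. For the upper bound, combine $(1-\eta)Z$ knots equally spaced in size with $\eta Z$ knots equally spaced in $s$ over the sample range. The remainders in part 1 total $d^{2\gamma+o(1)}/Z=o(d/Z^2)$. ∎

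### C. The Pressure of a Cell

The *local setting* consists of points with mean intensity $Dg$, where $g$ is bounded below and bounded in $C^2$. We use the coordinate $v=\int g^{1/3}$, in which the size of a cell is its length. In this coordinate the intensity is $Dq$, with $q=g^{2/3}$. Define the centered measure
$$\nu=\frac1D\sum_i\frac{\delta_{v_i}}{q(v_i)}-\mathrm{Leb}.$$
Let $\mathcal E$ be the event that, on the stretch under study, every interval of size $h$ has count within $C(\sqrt{Dh\Lambda}+\Lambda)$ of its mean. The large parameter $\Lambda$ will be specified at each use.

A cell $I=(y,y']$, whose points have mean $\bar U$, has right and left *pressures*
$$\begin{aligned}\text{soft:}\quad&p^+=g(y')^{-1/6}\sqrt{2S_1/D},&&p^-=g(y)^{-1/6}\sqrt{2S_2/D},\\\text{hard:}\quad&p^+=2g(y')^{1/3}(y'-\bar U),&&p^-=2g(y)^{1/3}(\bar U-y).\end{aligned}$$
Put $(\varphi^+,\varphi^-)=(t,1-t)$ in the soft case and $(1-2t,2t-1)$ in the hard case. Then $\varphi^+-\varphi^-=\chi\,(2t-1)$, with $\chi=1$ and $\chi=-2$ respectively.

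**Lemma 2.** On $\mathcal E$, a cell of size $h\in[\Lambda^2/D,c]$ satisfies
$$p^\pm(I)=h+\int_I\varphi^\pm(t)\,d\nu+O(\Lambda/D+h^3),$$
where $t\in(0,1]$ is the relative $v$-position in $I$. The integral is $O(\sqrt{h\Lambda/D})$.

*Proof.* Let $u=y'-y$. Let $g_0$ and $\theta$ be the values of $g$ and $u(\log g)'$ at the midpoint. Let $X_\varphi$ be the centered sum of $\varphi((U_i-y)/u)$ over $I$, divided by $Dg_0u$. On $\mathcal E$, $X_\varphi=O(\sqrt{\Lambda/(Du)})$.

Up to relative errors $O(u^2)$, the count, $S_1$ and $S_2$ are
$$Dg_0u(1+X_1),\qquad\tfrac12Dg_0u^2\big(1+\tfrac\theta6+2X_t\big),\qquad\tfrac12Dg_0u^2\big(1-\tfrac\theta6+2X_{1-t}\big),$$
and the end values of $g$ are $g_0(1\pm\theta/2)$. On substitution the terms in $\theta$ cancel, leaving
$$p^\pm=ug_0^{1/3}\big(1+X_{\varphi^\pm}+O(u^2+\Lambda/(Du))\big).$$
Now $h=ug_0^{1/3}(1+O(u^2))$. Passing to $\nu$ changes the weights by $O(u)$ in supremum and in variation. This costs $O(u\sqrt{u\Lambda/D})=O(u^3+\Lambda/D)$. ∎

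## Appendix B: Proof of Theorem 1

### A. Barriers

A knot $y$ with neighbors $y^-<y<y^+$ is *held* if:

- (soft) $S_1(y^-,y]\ge S_2(y,y^+]$;
- (hard) both cells are nonempty, and their means sum to at most $2y$.

In the local setting this says that $p^+$ of the left cell is at least $p^-$ of the right cell. A held knot remains held when either neighbor moves left, provided, in the hard case, that the right cell stays nonempty.

A *barrier* is a sequence $y_0<\dots<y_n$ such that $y_1,\dots,y_{n-1}$ are held and $(y_0,y_1]$ contains exactly one entry. In the soft case that entry must be $y_1$. The barrier is *complete* if $y_n=U_{\max}$.

For $0\le j<n$, let $b_j=y_j$ (soft), or let $b_j$ be the mean of $(y_j,y_{j+1}]$ (hard). Put $b_j=b_0$ for $j<0$ and $b_j=U_{\max}$ for $j\ge n$.

**Lemma 3.** For a complete barrier and any $k\le Z-n$, the closed set $\{r:r_z\le b_{z-k}\text{ for all }z\}$ is preserved by every step. Hence the number of centroids above $b_0$ never exceeds its initial value by more than $n$.

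*Proof.* Write $j=z-k$. The case $j\ge n$ is trivial.

In the soft case there is nothing to prove if $r_{z+1}\le b_j$, which covers $j<0$. Otherwise the right derivative (1) at the point $b_j$ is at least $S_1(b_{j-1},b_j]-S_2(b_j,b_{j+1}]\ge0$. For $j=0$ both terms vanish. So the minimizer nearest to $r_z$ is at most $b_j$. Sorting preserves the bounds.

In the hard case with $j\le0$, the cell of $r_z$ ends at or before $y_1$, so all its entries are at most $b_0$. For $1\le j<n$, its ends are at most $y_j$ and $y_{j+1}$. Its mean, if defined, is therefore at most $b_j$.

For the last claim, take $k=\#\{r_z^0\le b_0\}-n$. ∎

### B. A Short Barrier from Sampling Noise

**Lemma 4.** In the local setting, let the points form a Poisson process on $[0,1]$. With probability tending to one as $D\to\infty$, there is a barrier in $(0,1)$ with $y_1<1/4$, $y_L\ge3/4$ and $L\le CD^{2/5}$.

*Proof.* Extend $g$ and the process to the half-line. We reveal the points from left to right, and finally discard everything after the first knot beyond $3/4$.

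*Step 1: The first cell.* Wait for the first point $U'$ that is followed by an empty stretch of length $\sqrt{\log D}/D$. Let $y_1$ be the end of that stretch (hard), or the next point of the process (soft). This is a stopping time, and w.h.p. $y_1<1/4$. Take $y_0=U'$ (soft), or $y_0$ just below $U'$ (hard). The first cell has $p^+\ge2\ell_0/D$, where $\ell_0=(\log D)^{1/5}$.

We continue in the coordinate $v$, in *epochs* with parameters $\ell=\ell_0,2\ell_0,4\ell_0,\dots$. Epoch $\ell$ will cover a length of order $\ell^{5/3}/D$, using cells of size of order $\ell/D$. Only $\ell\le CD^{3/5}$ is needed, so $h^3=O(1/D)$ throughout.

Within an epoch, take $\Lambda=\log\ell$, and let $o(1)$ refer to $\ell\to\infty$. After any stopping time, $\mathcal E$ fails on the rest of the epoch with conditional probability at most $1/\ell$.

*Step 2: Walkers.* A *walker* at a knot $y$ carries a number $\pi\asymp\ell/D$, called its budget. Put $t(v)=(v-y)/\pi$. Its next knot $y'$ is the first $u\ge y+\pi/2$ with
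$$u-y+\int_{(y,u]}\varphi^-(t)\,d\nu\ge\pi,$$
or $y+2\pi$ if that comes earlier. Its new budget is
$$\pi'=\pi+\chi\int_{(y,y']}(2t-1)\,d\nu-\Lambda^2/D.$$

On $\mathcal E$ we have $y'-y=\pi+O(\sqrt{\pi\Lambda/D})$, and the defining inequality is an equality up to $O(1/D)$. Replacing $t$ by the true relative position changes the integrals by $O(\Lambda/D)$. Lemma 2 gives
$$p^-=\pi+O(\Lambda/D),\qquad p^+=\pi'+\Lambda^2/D+O(\Lambda/D).$$
Thus every knot of a walker is held. This remains true if we lower its budget at any knot.

*Step 3: A stage.* A single walker gains nothing on average, so we run two and select one. Start at a knot $u_0$ with budget $h\in[\ell/(2D),3\ell/D]$. Put $\lambda=(Dh)^{-1/3}$, and use the time $\tau=\lambda(u-u_0)/h$. Let $A$ and then $B$ be large constants.

Walkers 1 and 2 start at $u_0$ with budgets $h$ and $h(1-A\lambda)$. Let $t_i$ be the function $t$ of the current cell of walker $i$. Define
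$$M_i(\tau)=\frac\chi{h\lambda}\int_{(u_0,u]}(2t_i-1)\,d\nu,\qquad Y=M_2-M_1.$$
The integrands are bounded and predictable. These processes are therefore martingales, with jumps $O(\lambda^2)$ and predictable variations satisfying
$$\frac{d\langle M_i\rangle}{d\tau}\le C,\qquad\frac{d\langle Y\rangle}{d\tau}=\frac{4\chi^2(t_2-t_1)^2}q.\tag{6}$$

Stop when $Y\ge2A$ (*success*), when $\max_i|M_i|\ge B$, or when $\tau=1$. Keep walker 2 after a success and walker 1 otherwise. The stage ends at the next knot of the kept walker.

On $\mathcal E$, the $O(1/\lambda)$ deductions of $\Lambda^2/D$ and the unfinished cell each contribute $o(h\lambda)$. So the budget changes by $h\lambda(\xi+o(1))$, where
$$\xi=M_1(\text{stop})+A\,\mathbf 1_{\rm success}.$$
This variable is bounded. By optional stopping, its conditional mean is $A\,\mathbb P(\text{success})$.

*Step 4: Success has probability at least $c$.* Let $\Theta_i$ be $t_i$ plus the number of cells completed by walker $i$. On $\mathcal E$, each completed cell has size $\pi(1+O(\sqrt{\Lambda\lambda^3}))$, so $\Theta_i=\int dv/\pi_i+o(1)$. Before the stop, the current budget is $\pi_i=h\big(1+\lambda(M_i-A\mathbf 1_{i=2}+o(1))\big)$. Therefore
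$$\Theta_2-\Theta_1=\int_0^\tau(A-Y)\,d\tau'+o(1).\tag{7}$$

Put $\tau_1=1/(3A)$. Let $E_1$ be the event that, up to $\tau_1$, the stage has not stopped and $|Y|\le A/4$. Doob's inequality gives $\mathbb P(E_1)\ge1/2$.

On $E_1$, let $\tau_2$ be the first later time at which the stage stops, or $Y\le-2A$, or $\tau=\tau_1+1/(100A)$. On $E_1\cap\mathcal E$, the quantity (7) lies in $[0.2,0.46]$ throughout $[\tau_1,\tau_2]$. It equals $t_2-t_1$ modulo one. By (6), $\langle Y\rangle$ then grows at rate at least $c$.

For a constant $\vartheta$, set
$$X=\exp\Big(\vartheta\big(Y(\tau_2)-Y(\tau_1)\big)-\tfrac{\vartheta^2}4\big(\langle Y\rangle(\tau_2)-\langle Y\rangle(\tau_1)\big)\Big).$$
Since $e^x-1-x\ge x^2/4$ for $|x|\le1$, the variable $X$ dominates the exponential martingale of this Poisson integral. Its conditional mean on $E_1$ is therefore at least $1$.

Always $X\le e^{3\vartheta A}$. If $Y(\tau_2)\le-2A$, then $X\le e^{-\vartheta A}$. If time runs out and $\mathcal E$ holds, then $X\le e^{3\vartheta A-c\vartheta^2/A}$. Choose $\vartheta$, independently of $B$, to make the last two bounds at most $1/2$. It follows that
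$$\mathbb P(\text{success})+\mathbb P\big(\max_i|M_i|\text{ reaches }B\big)+\mathbb P(\mathcal E^c)\ge\tfrac14e^{-3\vartheta A}.$$
The second term is at most $C/B^2$. Taking $B$ large proves the claim.

*Step 5: Epochs.* Begin epoch $\ell$ with budget $\ell/D$. After each stage, lower the budget to $3\ell/D$ if it is larger, and abort if it is below $\ell/(2D)$. End the epoch at the first stage end beyond length $C_1\ell^{5/3}/D$.

A stage has length at most $C\ell^{4/3}/D$. So a completed epoch has at least $cC_1\ell^{1/3}$ stages, and it has $O(\ell^{2/3})$ cells.

The variables $(Dh/\ell)^{2/3}\xi$ are bounded and have conditional mean at least $c$. By Azuma's inequality, with probability $1-O(1/\ell)$, every $j$ consecutive ones sum to at least $cj/2-C\Lambda$. Suppose that this event and $\mathcal E$ hold. Counting from the last time the budget was capped, $D$ times the budget after $j$ stages is at least
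$$\min\{\ell+cj\ell^{2/3},\,3\ell\}-C\ell^{2/3}\Lambda .$$
So the epoch does not abort. For large $C_1$, it ends with budget at least $2\ell/D$.

Over all epochs, the failure probability is $O(1/\ell_0)$, and the number of cells is $\sum_\ell O(\ell^{2/3})=O(D^{2/5})$. ∎

### C. Completing the Barrier

We bound rightward migration across the window $[x,x']$ and across the window $[-x',-x]$. Symmetry then gives all the claims of Theorem 1.

Rescale the window to $[0,1]$. It has expected count $D=d^{m+o(1)}$ and probability $p=o(1)$. The laws $\mathrm{Bin}(d,p)$ and $\mathrm{Poisson}(dp)$ are within total variation distance $p$ [20]. So Lemma 4 applies and gives a barrier $y_0,\dots,y_L$.

Put $\mu=\sigma(x)^2d^{-m/5-\varepsilon}$. Partition the interval from the left end of the window to $U_{\max}$ so as to minimize $\sum_I(e(I)+\mu)$, with errors measured in the original units. In the hard case, place the knots midway between adjacent means. By optimality, all interior knots are held.

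*The partition has few cells.* Compare it with $k$ cells equally spaced in $s$, whose error is at most $Ck^{-2}\log^2d\,\sum\sigma(U_i)^2$. By (5), the sum is at most $\sigma(x)^2d^{m+o(1)}$ for the first window and $Cd$ for the second. Optimizing $k$ shows that the partition has at most $d^{2m/5+\varepsilon/2}$ and $d^{\kappa(m)+\varepsilon/2}$ cells, respectively.

*It has at least $L$ knots in $(1/4,3/4)$.* Otherwise some subinterval of rescaled length $cD^{-2/5}$ has no knot. Insert its ends and its midpoint. By Lemma 1, this lowers the error by at least $\sigma(x)^2d^{-m/5-o(1)}>3\mu$, a contradiction.

Let $\tilde y_1<\tilde y_2<\cdots$ be its knots beyond $1/4$. Then $y_1<\tilde y_1$ and $y_L>\tilde y_L$. Take the first $j$ with $y_j\ge\tilde y_j$, and form
$$y_0,\dots,y_{j-1},\tilde y_j,\tilde y_{j+1},\dots,U_{\max}.$$
At the two junction knots a neighbor has only moved left. The new cell contains $(\tilde y_{j-1},\tilde y_j]$, which is nonempty in the hard case. So this is a complete barrier with $b_0$ in the window, and Lemma 3 finishes the proof. ∎

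## Appendix C: Proof of Theorem 2

### A. Large Cells Have Nearly Equal Sizes

We use the following maximal inequality [19, Cor. 19.35]. For $n$ i.i.d. points and a class of functions bounded by $M$, the expected supremum of the centered sums is at most
$$C\sqrt n\int_0^M\sqrt{1+\log N_{[\,]}(u)}\,du.$$
Here $N_{[\,]}(u)$ is the number of $L^2$ brackets of size $u$ needed to cover the class.

**Lemma 5.** In the local setting, let $[0,1]$ contain $D$ i.i.d. entries. Put $\Lambda=\log D$, and fix a closed interval $W\subset(0,1)$. With probability at least $1-1/D$, the following hold for every stationary configuration, whatever the entries outside $[0,1]$. Suppose that a cell of size $h\le c$ meets $W$.

1. Its neighbors have size at most $C(h+\Lambda/D)$.
2. If $h\ge\Lambda^2D^{-2/5}$, then every cell meeting $W$ has size $h(1+O(h+\Lambda^{-2}))$.

*Proof.* Work on $\mathcal E$. In the soft case, stationarity gives $|S_1(I)-S_2(I')|\le|I|+|I'|$ for consecutive cells $I,I'$. The sum for the given cell is $O(h(Dh+\Lambda))$. The sum for a neighbor of length $u\ge C\Lambda/D$ is at least $cDu\min\{u,1\}$.

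In the hard case, the two centroids are equidistant from their common knot. This distance is $O(h)$, whereas such a neighbor has its mean at distance at least $c\min\{u,1\}$. Part 1 follows in both cases.

For consecutive cells with sizes $h_i,h_{i+1}\asymp h$, stationarity equates the pressures up to $O(1/D)$. Lemma 2 gives
$$h_{i+1}-h_i=\int_{I_i}\varphi^+d\nu-\int_{I_{i+1}}\varphi^-d\nu+O(\Lambda/D+h^3).\tag{8}$$

Round $h$ to a power of two. Take the maximal chain of consecutive cells that contains the given cell, such that all its cells meet $W$ and have sizes in $[h/4,4h]$. It has $O(1/h)$ cells. It suffices to prove part 2 within this chain. Indeed, part 1 and (8) then put any adjacent cell meeting $W$ in the same range, so the chain contains all cells meeting $W$.

If $h\ge D^{-1/4}$, sum (8) in absolute value. The relative variation is $O(h^{-3/2}\sqrt{\Lambda/D}+h)=O(\Lambda^{-2}+h)$, as required.

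Now suppose $h<D^{-1/4}$, and put $\ell=Dh$. Call a chain *$Q$-regular* if
$$|h_i-h_j|\le Qh\sqrt{|i-j|/\ell}\qquad\text{whenever }|i-j|\le\ell^{1/3}.$$
Our chain is $Q$-regular for some power of two $1\le Q\le C\sqrt\ell$. We take the least one and show that $Q\le C\sqrt\Lambda$.

Fix $n\le\ell^{1/3}$ and an interval $B$ of size $9nh$. Consider the class of *all* $Q$-regular chains of $n+1$ cells in $B$ with sizes in $[h/4,4h]$. Associate with each chain the bounded function
$$F=\sum_{i=1}^{n}\big(\varphi^+(t)\mathbf 1_{I_i}-\varphi^-(t)\mathbf 1_{I_{i+1}}\big).$$

We encode a chain to accuracy $C\eta h$, for $0<\eta\le1$, as in the classical coding of Hölder functions [21]. Put $k=\max\{1,\lfloor(\eta/Q)^{2/3}\ell^{1/3}\rfloor\}$. Record every $k$-th knot and the last knot on a grid of step $\eta h$. By regularity, linear interpolation recovers all knots within $C\eta h$.

The second differences of the recorded knots are $O(\max\{1,Q/(\eta\sqrt\ell)\})$ grid steps. If $(\eta/Q)^{2/3}\ell^{1/3}\ge1$, there are $O((Q/\eta)^{2/3})$ of them, each with $O(1)$ possible values. Otherwise there are at most $\ell^{1/3}$ of them, and we use $\log x\le Cx^{2/3}$. Either way, the logarithm of the number of codes is at most
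$$C(Q/\eta)^{2/3}+C\log(D/\eta).$$

Functions $F$ with the same code differ by $O(\eta)$, except within $C\eta h$ of the decoded knots. This exceptional set is a fraction $O(\eta)$ of $B$. So each code gives an $L^2$ bracket of size $C\sqrt\eta$, and the bracketing integral is $O(Q^{1/3}+\sqrt\Lambda)$.

Condition on the number of entries in $B$, which is $O(n\ell)$ and within $C\sqrt{n\ell\Lambda}$ of its mean. Apply the maximal inequality and McDiarmid's inequality to the functions $F/q$. With failure probability at most $D^{-10}$,
$$\sup_F\Big|\int F\,d\nu\Big|\le Ch\sqrt{n/\ell}\,\big(Q^{1/3}+\sqrt\Lambda\big).$$
A union bound covers all $n$, all dyadic $h$ and $Q$, and all $B$ on a grid of step $nh$.

Now sum (8) over $n$ consecutive knots. The remainders total $O(h\sqrt{n/\ell})$, because $n\le\ell^{1/3}$ and $h<D^{-1/4}$. The minimality of $Q$ gives $Q\le C(Q^{1/3}+\sqrt\Lambda)$, and so $Q\le C\sqrt\Lambda$.

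Finally, split the chain into $O(h^{-1}\ell^{-1/3})$ blocks of at most $\ell^{1/3}$ cells. Its relative variation is at most
$$C\sqrt\Lambda\,h^{-1}\ell^{-2/3}=C\sqrt\Lambda\,(hD^{2/5})^{-5/3}=O(\Lambda^{-2}).\qquad∎$$

### B. From Strips to the Whole Line

We may assume that $\varepsilon$ is small, and smaller than $m$ if $m>0$. Put $\delta=\varepsilon/10$. Call a strip *regular* if it meets $[-x_\delta,x_\delta]$. Apply Lemma 5, conditionally on the count, to a window of $s$-length five around each half of each regular strip. W.h.p. all these applications succeed.

Define $w_j=H_jN_j^{-2/5}\log^3d$. At $x_m$ this equals $d^{-\kappa(m)+o(1)}$. Fix a stationary configuration, and let $h_0$ be the size of a cell containing $0$.

**Lemma 6.** For each regular $T_j$, the cells meeting $T_0\cup\dots\cup T_j$ satisfy one of the following.

- (i) All have size in $[h_0/4,4h_0]$.
- (ii) All have size below $w_j$.
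- (iii) All have size above $cH_j$.

*Proof.* Suppose one of them has size $h\in[w_j,cH_j]$. Apply Lemma 5(2) from strip to strip. At $T_i$ the relative change is $O(h/H_i+\log^{-2}d)$. These changes sum to $O(c)+o(1)$, which gives (i).

Otherwise each size is below $w_j$ or above $cH_j$. Since $w_j=o(H_j)$, Lemma 5(1) prevents both from occurring. ∎

### C. Bounding the Error

Suppose that $h_0\le d^{-\varepsilon/2}$. Let $T_k$ be the last regular strip such that $cH_j\ge4h_0$ for all $j\le k$. For $j\le k$, case (iii) is excluded, so the entries in $T_j$ contribute at most $CdH_j(h_0^2+w_j^2)$. Moreover,
$$dH_jw_j^2=\sigma_j^2N_j^{1/5}d^{o(1)}\le d^{\max\{1/5,\,2\gamma\}+o(1)}.$$

We claim that the entries beyond $T_k$ contribute at most
$$d^{\delta}\big(dH_k^3+d^{2\gamma+\delta}\big)\le o(dh_0^2)+d^{2\gamma+3\delta}.\tag{9}$$
The inequality holds because either $H_k\le Ch_0$ or $T_k$ is the last regular strip.

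For light tails, there are $O(N_k)$ such entries, each with polylogarithmic error. For hard clustering with power tails, some centroid is at bounded distance from $0$, and (5) applies. Both give (9).

For soft clustering with power tails, consider the right tail. Cells starting beyond $x_\delta$ contribute $d^{2\gamma+\delta+o(1)}$. Call any other cell *long* if its $s$-length exceeds a large constant $K$, and *short* otherwise. By (5), short cells contribute $O_K(dH_k^3)$.

Let $I=(y,y']$ be a long cell beyond $T_k$, with predecessor $I^-=(y^-,y]$. Its first unit of $s$-length contains at least $cN(y)$ entries. By (5) and stationarity,
$$e(I)\le C(y'-y)\sigma(y)N(y)\le C\sigma(y)S_2(I)\le C\sigma(y)S_1(I^-)\le C\sigma(y)\sigma(y^-)N(y^-).$$
If $I^-$ is short, the right side is $O_K(dH_k^3)$. If $I^-$ is long, the right side is at most $Ce(I^-)$, with $C$ independent of $K$. There are $O(K^{-1}\log d)$ long cells, so a large $K$ gives (9).

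We now have two bounds. Whenever $h_0\le d^{-\varepsilon/2}$,
$$J\le Cdh_0^2+d^{\max\{1/5,\,2\gamma\}+4\delta}.\tag{10}$$
If also $h_0\ge d^{-2/5+\varepsilon/3}$, then Lemma 5 makes the sizes $(1+o(1))h_0$ on any fixed number of strips. Since $\sum_jH_j$ converges, Lemma 1 improves (10) to
$$J\le(1+o(1))c_*Hdh_0^2+d^{\max\{1/5,\,2\gamma\}+4\delta}.\tag{11}$$

### D. Counting the Centroids

Note that $1-2\kappa(m)>1/5$. If $h_0\le d^{-\kappa(m)+\varepsilon/3}$, then (10) proves (2). So assume that $h_0$ is larger.

First let $m>0$. Case (ii) is excluded up to $x_m$, so $O(H_j/h_0+1)$ cells meet $T_j$. Thus $Z_m\le C/h_0+C\log d$, which forces $h_0\le Cd^{-\varepsilon}$. Using the sizes $(1+o(1))h_0$ on fixed strips, we get $Z_m\le(1+o(1))H/h_0$. Now (11) gives (2).

Now let $m=0$, with light tails. Here $h_0>d^{-1/3+\varepsilon/3}$, so (ii) is excluded on every regular strip. The same count applies once we show that no interior knot lies beyond $\pm x_{3\delta}$.

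Suppose one lies beyond $x_{3\delta}$, and consider the zone $(x_{5\delta},x_{3\delta})$. Its $s$-length is of order $\log d$. In it $H_j=o(h_0)$, so by Lemma 6 every cell meeting it has $s$-length at least $c$.

*Each cell overlaps the zone in $s$-length $O(\log\log d)$.* Let $(u,u')$ be the overlap of a cell $(y^-,y]$, and suppose its $s$-length exceeds a large constant. The knot $y$ is interior.

In the soft case, the left derivative at $y$ is nonpositive, so
$$\sum_{y^-<U_i<y}(U_i-y^-)\le(U_{\max}-U_{\min})\,\#\{U_i\ge y\}.$$
Hence $N(u)/N(u')$ is polylogarithmic, which is the claim.

In the hard case, let $r$ be the mean of the cell. By (5), $r\le u+C\sigma(u)$. The next centroid is $2y-r$. If $y\le x_\delta$, then $y-r$ is a large multiple of $\sigma(y)$. The next cell is then nonempty, and by (5) its mean is at most $y+C\sigma(y)$, a contradiction. If $y>x_\delta$, then
$$\frac{2y-r}{U_{\max}}\ge2(1-\delta)^{1/\beta}-(1-3\delta)^{1/\beta}-o(1)>1$$
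for small $\delta$, again a contradiction.

*Lengths grow geometrically in the zone.* Take consecutive cells inside the zone, of lengths $b$ and $b'$, with common knot $y$. Their counts and the sums $S_1,S_2$ are within factors $1+o(1)$ of their expectations. The density decreases on both cells, and $V'\ge c/b$ on the left one.

In the soft case, $S_1\ge(1+c)\,d\,f(y)b^2/2$ on the left, and $S_2\le(1+o(1))\,d\,f(y)b'^2/2$ on the right. In the hard case, the distances from $y$ to the two means are at least $(1/2+c)b$ and at most $(1/2+o(1))b'$. In both cases stationarity gives $b'\ge(1+c)b$.

The zone therefore contains at least $c\log d/\log\log d$ cells whose lengths grow geometrically. But all these lengths lie between two fixed powers of $\log d$. This contradiction completes the proof. ∎

## Appendix D: Proofs of Theorems 3–5

Write $Z_m^0$ for the initial value of $Z_m$. Theorem 1, applied at $\pm x_{m'}$, gives for fixed $0<m<m'<1$
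$$Z_m\ge Z^0_{m'}-d^{2m'/5+\varepsilon},\qquad Z_{m'}\le Z^0_m+d^{\kappa(m')+\varepsilon}.\tag{12}$$
In all the ranges considered, $d^{2\gamma+\varepsilon}=o(J^*)$ for small $\varepsilon$, except for light tails with $a\ge1/2$. There it is absorbed by the middle term of (2).

### A. The Uniform Start

*Light tails.* Here $Z_m^0=((1-m)^{1/\beta}+o(1))Z$.

If $\kappa(m')<a$, then (12) and Lemma 1 give $J/J^*\ge(1-m)^{-2/\beta}-o(1)$. For $a>1/3$, let $m$ and $m'$ increase to $\min\{15a-5,1\}$. This gives the lower bounds in (3).

For $a<2/5$, put $m_*=(15a-5)_+$, and note that $2m_*/5<a$. Choose $m_*<m<m'$ close to $m_*$, so that $\kappa(m)>a>2m'/5$. Then (12) and (2) give $J/J^*\le(1-m')^{-2/\beta}+o(1)$. Let $m'$ decrease to $m_*$.

*Power tails.* Here $Z_m^0=d^{a-\gamma m+o(1)}$ whenever $a>\gamma m$.

If $a>\kappa(0)=(\alpha-2)/(3\alpha)$, solve $a-\gamma m_*=\kappa(m_*)$. This gives
$$m_*=\frac{15(a-\kappa(0))}{1+25\gamma}\in(0,1).$$
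Since $\kappa(m_*)>2m_*/5$, letting the parameters in (12) approach $m_*$ gives $Z_{m_*}=d^{\kappa(m_*)+o(1)}$. Lemma 1 and (2) then yield $J/J^*=d^{2\gamma m_*+o(1)}$, which is the stated exponent.

If $a\le\kappa(0)$, the same upper bound with arbitrarily small $m>0$ gives $J/J^*=d^{o(1)}$.

### B. The Quantile Start

Here $Z^0_m=(1-o(1))Z$ for each $m<1$.

If $a<2/5$, choose $m<m'<5a/2$ with $\kappa(m)>a$. This is possible because $\kappa(5a/2)>a$. By (12), $Z_m=(1-o(1))Z$, and (2) gives $J/J^*\to1$.

If $a>2/5$ and the tails are light, apply Theorem 1 at a fixed large $x$, with $m=1$. The interval $[x+\sigma(x)/2,\,x+\sigma(x)]$ never holds more than $C\sigma(x)f(x)Z$ centroids. Its size is at least $c\sigma(x)f(x)^{1/3}$. Lemma 1 gives $J/J^*\ge c\sigma(x)/f(x)$, which is unbounded in $x$. This completes Theorems 3 and 4. ∎

### C. Worst Stationary Configurations

The upper bound in part 1 of Theorem 5 is (2) with $m=0$.

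For part 2, each entry uses at most two centroids. So if none is idle, at most $d^{m+o(1)}$ centroids lie outside $[-x_m,x_m]$. Apply (2) with $m$ just below $a$.

For the lower bounds, take the complete barrier of Appendix B at $-x_m$. It has $n\le d^{\kappa(m)+\varepsilon}$ cells. Minimize $J$ over the compact set of Lemma 3 with $k=Z-n$. A step that moves one centroid (soft) or any centroid (hard) lowers $J$ and stays in this set. So the minimizer is stationary.

At most $n$ of its centroids exceed $b_0<-1$. Lemma 1 on $[-1,1]$ therefore gives $J\ge cd^{1-2\kappa(m)-2\varepsilon}$. Letting $m$ decrease to $0$ proves part 1.

For part 2, take $m$ just above $a$. Then more than $Z$ entries lie below $b_0$. An idle centroid could be moved to one of these entries that is not already a centroid. This would lower $J$ and preserve the constraints. So the minimizer has no idle centroid, and letting $m$ decrease to $a$ finishes the proof. ∎

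## References

[1] L. Cui, X. Su, Y. Zhou, and Y. Pan, "Slashing communication traffic in federated learning by transmitting clustered model updates," arXiv:2105.04153, 2021.

[2] S. Lloyd, "Least squares quantization in PCM," *IEEE Trans. Inf. Theory*, 1982.

[3] H. Zhang et al., "ZipML: Training linear models with end-to-end low precision, and a little bit of deep learning," *ICML*, 2017.

[4] R. Ben Basat, Y. Ben-Itzhak, M. Mitzenmacher, and S. Vargaftik, "Optimal and approximate adaptive stochastic quantization," *NeurIPS*, 2024.

[5] S. Chi and J. Lian, "A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs," arXiv:2611.37194, 2026.

[6] F. Faghri et al., "Adaptive gradient quantization for data-parallel SGD," *NeurIPS*, 2020.

[7] A. Trushkin, "Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions," *IEEE Trans. Inf. Theory*, 1982.

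[8] J. Kieffer, "Exponential rate of convergence for Lloyd's method I," *IEEE Trans. Inf. Theory*, 1982.

[9] B. Jourdain and G. Pagès, "Optimal dual quantizers of 1D log-concave distributions: Uniqueness and Lloyd like algorithm," arXiv:2010.10816, 2020.

[10] M. Sabin and R. Gray, "Global convergence and empirical consistency of the generalized Lloyd algorithm," *IEEE Trans. Inf. Theory*, 1986.

[11] W. Qian, Y. Zhang, and Y. Chen, "Structures of spurious local minima in $k$-means," arXiv:2002.06694, 2020.

[12] R. Lederman et al., "The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it," arXiv:2602.09936, 2026.

[13] M. Blanchard, A. Q. Jaffe, and N. Zhivotovskiy, "Consistency and inconsistency in $k$-means clustering," arXiv:2507.06226, 2025.

[14] P. Panter and W. Dite, "Quantization distortion in pulse-count modulation with nonuniform spacing of levels," *Proc. IRE*, 1951.

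[15] G. Pagès and B. Wilbertz, "Sharp rate for the dual quantization problem," *Séminaire de Probabilités XLIX*, 2018.

[16] A. Larkin and Yu. Ovchinnikov, "Pinning in type II superconductors," *J. Low Temp. Phys.*, 1979.

[17] A. Middleton, "Asymptotic uniqueness of the sliding state for charge-density waves," *Phys. Rev. Lett.*, 1992.

[18] N. Dirr, P. Dondl, and M. Scheutzow, "Pinning of interfaces in random media," arXiv:0911.4254, 2009.

[19] A. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[20] A. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, 1984.

[21] A. Kolmogorov and V. Tikhomirov, "$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, 1959.
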